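# No density is easy for $L_2$ kernel methods

Claude

*Autonomous unpublished manuscript*

**Abstract**—The $L_2$ kernel classifier of Kim and Scott fits a weighted sum of kernels, centered at the data, to a difference of densities in integrated squared error (ISE). It deteriorates beyond about 15 dimensions. Could other weights, other kernels, or a favorable distribution rescue the approach? For every square integrable density on $\mathbb R^d$ and every sample size $n$ at most exponential in $d$, we determine the best ISE attainable by such sums, up to a factor $e^{\epsilon d}$ in $n$ and an exponentially small remainder. The answer shows that no distribution is favorable. Let $\kappa=(27e^2/64)^{1/4}\approx1.329$. If $n\le(\kappa-\epsilon)^d$, then for every density, every kernel and all real weights, even those of an oracle, the ISE is essentially that of the zero function. The constant $\kappa$ is sharp. For Gaussian classes the exact base is about $1.473$. We also show that, for every density and kernel, the kernel density estimate has expected $L_1$ error at least $1/2-o(1)$ when $n\le(\sqrt2-\epsilon)^d$.

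**Index Terms**—kernel methods, integrated squared error, difference of densities, curse of dimensionality, sharp Hausdorff–Young inequality

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ in $\mathbb R^d\times\{-1,+1\}$, with class densities $f_+$ and $f_-$. The optimal classifier is the sign of the difference of densities (DOD) $d_\gamma=f_+-\gamma f_-$, where $\gamma$ encodes priors and costs. Kim and Scott [1] estimate the DOD by a kernel expansion
$$\sum_{i=1}^n a_i\,k(x-X_i), \tag{1}$$
with weights that minimize an estimate of the ISE. They prove consistency in fixed dimension, but observe that the method breaks down once $d$ exceeds 15 or 20. They attribute this to a mismatch between two normalizing constants, and add a regularization parameter that recovers much of the classification accuracy.

This leaves open whether the underlying goal, an accurate estimate of the DOD, is attainable in high dimension. The usual curse of dimensionality does not settle the matter, because it says only that some distributions are hard. One might hope to succeed on distributions that are very smooth, have independent coordinates, or lie near a manifold.

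We show that no such structure suffices. Our results allow the kernel to be designed with full knowledge of the distribution, and the weights to be arbitrary functions of the distribution and the data.

- Theorem 1 characterizes the best attainable ISE for every distribution. On the exponential scale, optimal weights and subexponentially many kernels do no better than one kernel with importance weights.
- Theorem 2 finds the sample size needed by the *easiest* distribution. It is $\kappa^{d+o(d)}$, where $\kappa=(27e^2/64)^{1/4}$.
- Theorem 3 finds the exact exponent for Gaussian classes.
- Theorems 4 and 5 give exponential lower bounds in $L_1$, so the obstruction is not peculiar to the $L_2$ norm.

### 1.1 Related work

Expansions of the form (1) include the kernel density estimate (KDE) with kernels of any order, the reduced set density estimator [2], least-squares DOD estimation [3], and fixed-bandwidth weighted KDEs [4].

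The growth of the sample size with $d$ has classically been computed for particular densities and kernels [5], [6]. Biroli and Mézard [7] analyze the KDE with equal weights and radial kernels when $n$ is exponential in $d$. Minimax bounds for growing $d$ appear in [8]. Approximation lower bounds such as [9], [10] identify targets that linear or kernel methods cannot fit. None of these results excludes an easy density with a well-matched kernel and weights.

The closest results are bounds for equal weights that hold for all densities. Watson and Leadbetter [11] found the kernel with the least mean ISE. Theorem 1 is a counterpart of their formula for arbitrary weights. In $L_1$, Devroye and Penrod [12] and Devroye [13], [14] proved lower bounds on the line, including one of order $n^{-1/2}$ for all densities and kernels. Theorem 4 gives such a bound with a constant that grows exponentially in $d$.

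We borrow several tools. The dependence on $d$ comes from Beckner's sharp inequalities [15]. Their limiting cases are the entropic uncertainty principle and, as Lieb showed [16], the entropy power inequality. Lemma 3 is a version of the existence theorem for $M$-estimates of scatter [17]. The cancellation of a common convolution factor in Section 4 resembles devices used in blind channel identification [18] and bandwidth selection [19]. The disjoint sets in Appendix E play the role of decoding regions in Shannon's random coding argument.

### 1.2 Organization

Section 2 defines the problem and states the inequalities we use. Section 3 gives the ISE results, and Section 4 treats the $L_1$ distance. Section 5 concludes. The longer proofs are in the appendices.

## 2 Kernel Expansions

Let $p=\mathbf P\{Y=1\}$, and let $f=pf_++(1-p)f_-$ be the density of $X$. A *target* is any real measurable function $g$ with $|g|\le f$. The DOD is a target after division by $\max\{1/p,\gamma/(1-p)\}$. The choice $g=f$ gives density estimation. Except in the $L_1$ results, we assume $f\in L_2$, and nothing more.

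Fix real kernels $k_1,\dots,k_m\in L_2(\mathbb R^d)$. They may depend on $f$, $g$, $n$ and $d$, but not on the sample. They need not be positive, symmetric or normalized. Define
$$V=\operatorname{span}\{k_l(\cdot-X_i): i\le n,\ l\le m\},\qquad ISE^*=\min_{v\in V}\|v-g\|_2^2 .$$
The zero function has ISE $\|g\|_2^2$.

Every variant of the method in [1] returns an element of $V$ if the list $k_1,\dots,k_m$ contains the kernels on its bandwidth grid. This covers the regularized, Fourier-weighted and unconstrained versions, and any rescaling of their output. It also covers a separate bandwidth for each class or each point. Some limit on data-dependent kernels is necessary, since $k=g(\cdot+X_1)$ reproduces $g$ exactly.

### 2.1 A benchmark

Write $\widehat h(\omega)=\int h(x)e^{-2\pi i\omega\cdot x}dx$ and $\|h\|_f^2=\int|h|^2/f$, with $0/0=0$. By Cauchy–Schwarz, $\|h\|_1\le\|h\|_f$. Let $d\nu=|\widehat g|^2d\omega$, and for $N>0$ define
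$$\mathcal E(N)=\inf\big\{\nu(|\widehat h|<1):\ h\text{ real},\ \|h\|_f^2\le N\big\}. \tag{2}$$
The importance weights $h(X_i)/(nf(X_i))$ estimate $\widehat h(\omega)$ with variance at most $\|h\|_f^2/n$. Thus $\mathcal E(n)$ measures the energy of $g$ at frequencies where the best such weighting remains below the noise level.

### 2.2 Inequalities

For $q\ge2$ and $1/q+1/q'=1$, the sharp Hausdorff–Young inequality [15] and Hölder's inequality give
$$\|\widehat h\|_q^q\le B_q^d\|h\|_{q'}^q\le B_q^d\|h\|_1^{q-2}\|h\|_2^2,\qquad B_q^2=\frac{q^{q-2}}{(q-1)^{q-1}}. \tag{3}$$
Gaussians attain equality in the first step. We have $B_4^2=16/27$, $B_q\to0$ as $q\to\infty$, and $B_q^{2/(q-2)}\to2/e$ as $q\downarrow2$.

For independent $Z_i\ge0$ and $q\ge1$, Rosenthal's inequality [20] states that
$$\mathbf E\Big(\sum Z_i\Big)^q\le C_q\Big[\Big(\sum\mathbf EZ_i\Big)^q+\sum\mathbf EZ_i^q\Big]. \tag{4}$$
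For independent positive semidefinite complex matrices $S_j$ of size at most $n$, the operator norm satisfies [21, Sec. 5]
$$\mathbf E\Big\|\sum S_j\Big\|\le2\Big\|\sum\mathbf ES_j\Big\|+C\log(2n)\,\mathbf E\max_j\|S_j\|. \tag{5}$$

The positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on the parameters $b$ and $\epsilon$ of the statement at hand.

## 3 Statistical Performance Analysis

Dilating $\mathbb R^d$ multiplies $ISE^*$, $\mathcal E(N)$, $\|g\|_2^2$ and $\|f\|_2^2$ by a common factor. In Section 3.1, and in the proofs given within Section 3, we therefore assume $\|f\|_2=1$. Then $\nu(\mathbb R^d)\le1$ and $|\widehat g|\le1$.

### 3.1 Three lemmas

The first lemma finds one set of frequencies that is hard for all weightings at once.

*Lemma 1:* Let $N>0$, $0<\delta<1$ and $\lambda=2/(\delta^4N)$. There is a set $\Omega\subset\{\widehat g\ne0\}$ with $\nu(\Omega)\ge\mathcal E(N)-4\delta$ such that, for every bounded complex function $u$ and every $x$, the function
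$$\psi_u(x)=\int_\Omega u(\omega)e^{-2\pi i\omega\cdot x}d\nu(\omega)$$
satisfies
$$\mathbf E|\psi_u(x\pm X)|^2\le\lambda\int_\Omega|u|^2d\nu. \tag{6}$$

The second says that the exponentials $e^{-2\pi i\omega\cdot X_j}$ are nearly orthogonal on $\Omega$, with respect to any fixed bounded weight.

*Lemma 2:* In Lemma 1, suppose $n\le b^d$ and $n\lambda\le2e^{-\epsilon d/2}$. For $|u|\le1$, let $M_u$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $\psi_u(X_i-X_j)$. Then $\mathbf E\|M_u\|^2\le Ce^{-cd}$.

The third chooses a basis for the span of the kernels. It is the reason we need no assumptions on them.

*Lemma 3:* Let $w\in L_2(\Omega,\nu;\mathbb C^m)$ and $\theta>0$. There are a set $\Omega_0\subset\Omega$ with $\nu(\Omega\setminus\Omega_0)\le m\theta$, an integer $0\le\ell\le m$, and a function $z:\Omega_0\to\mathbb C^\ell$, such that $w$ is a fixed linear image of $z$ on $\Omega_0$ and
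$$\int_{\Omega_0}\frac{zz^*}{1+|z|^2}\,d\nu=\theta I_\ell. \tag{7}$$

The lemmas are proved in Appendix A.

### 3.2 The best attainable ISE

*Theorem 1:* Let $b>1$ and $\epsilon>0$. For all $d$, $n\le b^d$, $f$, $g$ and $k_1,\dots,k_m$,
$$\mathbf E\,ISE^*\ \ge\ \mathcal E(ne^{\epsilon d})-Cme^{-cd}\|f\|_2^2. \tag{8}$$
Conversely, for every $n$ there are a kernel $k$ and a fixed function $a$ such that
$$\mathbf E\Big\|\sum_ia(X_i)k(\cdot-X_i)-g\Big\|_2^2\ \le\ \mathcal E(ne^{-\epsilon d})+2e^{-\epsilon d}\|f\|_2^2. \tag{9}$$

*Proof:* Apply Lemma 1 with $N=ne^{\epsilon d}$ and $\delta=e^{-\epsilon d/8}$, so that $n\lambda=2e^{-\epsilon d/2}$. Let $t=Ce^{-cd}$ bound both $n\lambda$ and the expectations in Lemma 2. Apply Lemma 3 to $w=(\widehat k_1,\dots,\widehat k_m)/\widehat g$, with $\theta=t^{1/3}$. None of these choices depends on the sample.

For every $v\in V$ there is $\beta\in\mathbb C^{n\times\ell}$ such that, on $\Omega_0$,
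$$\widehat v=\widehat g\,W,\qquad W(\omega)=\sum_{j,r}\beta_{jr}z_r(\omega)e^{-2\pi i\omega\cdot X_j}.$$
Write $|\beta|$ for its Euclidean norm. Put $u_{rs}=\mathbf 1_{\Omega_0}z_r\bar z_s/(1+|z|^2)$ and $\Delta^2=\sum_{r,s}\|M_{u_{rs}}\|^2$. Then $\mathbf E\Delta^2\le m^2t$. Expanding $|W|^2$, and using (7) for the terms with equal sample indices, gives
$$\|v\|_2^2\ge\int_{\Omega_0}\frac{|W|^2}{1+|z|^2}d\nu\ge(\theta-\Delta)|\beta|^2. \tag{10}$$

Let $\Omega_1=\{\omega\in\Omega_0:|z|\le1\}$. The trace of (7) shows that $\nu(\Omega_0\setminus\Omega_1)\le2m\theta$. Hence
$$\nu(\Omega_1)\ge\mathcal E(N)-4\delta-3m\theta .$$
Put $\Gamma^2=\sum_{j,r}|\psi_{z_r\mathbf 1_{\Omega_1}}(X_j)|^2$. By (6), $\mathbf E\Gamma^2\le n\lambda\le t$. Splitting the Plancherel integral between $\Omega_1$ and its complement in $\mathbb R^d$,
$$|\langle v,g\rangle|\le\Big|\int_{\Omega_1}W\,d\nu\Big|+\|v\|_2\,\nu(\Omega_1^c)^{1/2}\le|\beta|\,\Gamma+\|v\|_2\,\nu(\Omega_1^c)^{1/2}. \tag{11}$$

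Let $\Pi$ be the orthogonal projection onto $V$. On the event $\Delta\le\theta/2$, (10) and (11) give
$$\|\Pi g\|_2\le\nu(\Omega_1^c)^{1/2}+\Gamma\sqrt{2/\theta}.$$
Both $\|\Pi g\|_2$ and $\nu(\Omega_1^c)^{1/2}$ are at most 1, so on this event
$$ISE^*=\|g\|_2^2-\|\Pi g\|_2^2\ge\nu(\Omega_1)-2\Gamma\sqrt{2/\theta}.$$
The event fails with probability at most $4m^2t/\theta^2$. Therefore
$$\mathcal E(N)-\mathbf E\,ISE^*\le4\delta+3m\theta+2\sqrt{2t/\theta}+4m^2t/\theta^2\le Cm^2e^{-cd}.$$
The left side is also at most 1, and $\min\{1,x\}\le\sqrt x$. This proves (8).

For (9), take a real $h$ with $\|h\|_f^2\le ne^{-\epsilon d}$ that attains the infimum in (2) to within $e^{-\epsilon d}$. Set $a=h/(nf)$ and $\widehat k=\mathbf 1_{\{|\widehat h|\ge1\}}\widehat g/\widehat h$. Then $k$ is real and $\|k\|_2\le1$. The estimate has mean $h*k$, so its integrated squared bias is $\nu(|\widehat h|<1)$. Its integrated variance is at most $\|h\|_f^2\|k\|_2^2/n\le e^{-\epsilon d}$. □

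### 3.3 The universal threshold

We now optimize over the distribution as well.

*Theorem 2:* Let $\kappa=(27e^2/64)^{1/4}$.

(i) If $1<b<\kappa$, then for all $d$, $n\le b^d$, $f$, $g$ and $k_1,\dots,k_m$,
$$\mathbf E\,ISE^*\ge\|g\|_2^2-Cme^{-cd}\|f\|_2^2 .$$

(ii) If $b>\kappa$, there are a density $f$ and a kernel $k$ in each dimension such that, for $g=f$ and $n\ge b^d$, we have $\mathbf E\,ISE^*=o(\|f\|_2^2)$ as $d\to\infty$.

*Proof:* Since $\kappa^{-2}=(2/e)B_4$, we can choose $\rho>2/e$ and $\epsilon>0$ with $\rho B_4b^2e^{2\epsilon}<1$. For a fixed $q$ close enough to 2, (3) gives
$$\nu\big(|\widehat g|^2>\rho^d\big)\le\rho^{-d(q-2)/2}B_q^d\le e^{-cd}. \tag{12}$$
Let $\|h\|_f^2\le N=ne^{\epsilon d}$. By Hölder's inequality, $\|h\|_{4/3}^2\le\|h\|_f^2\|f\|_2\le N$. By (3), the set $\{|\widehat h|\ge1\}$ therefore has Lebesgue measure at most $B_4^dN^2$. Hence
$$\|g\|_2^2-\mathcal E(N)\le e^{-cd}+\rho^dB_4^dN^2\le Ce^{-cd},$$
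and (i) follows from (8). Part (ii) is proved in Appendix B. □

*Corollary 1:* Let $b<\kappa$ and $n\le b^d$, and suppose that the normalized DOD $g$ satisfies $\|g\|_2\ge e^{-o(d)}\|f\|_2$. Then every version of the $L_2$ kernel method in [1], with bandwidths chosen in any way from a fixed grid of size $e^{o(d)}$, has expected ISE at least $(1-o(1))\|d_\gamma\|_2^2$.

The result depends on the geometry of $\mathbb R^d$, through the fact that $B_q<1$ for $q>2$. On a torus, one constant kernel recovers the uniform density from a single observation.

### 3.4 Gaussian classes

The benchmark $\mathcal E$ can also be evaluated for specific distributions.

*Theorem 3:* Let the classes be Gaussian with a common covariance matrix. Keep $p$, $\gamma$ and the Mahalanobis distance between the means fixed as $d$ grows. Let $g\ne0$ be the normalized DOD, or let $g=f$. Put
$$\kappa_G=\Big(\frac{1+\sqrt2}{2}\,e^{2-\sqrt2}\Big)^{1/2}\approx1.473 .$$
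If $n\le b^d$ with $1<b<\kappa_G$, then $\mathbf E\,ISE^*\ge(1-Cme^{-cd})\|g\|_2^2$ for all kernels, where $C,c$ may also depend on the fixed parameters. If $n\ge b^d$ with $b>\kappa_G$, some kernel gives $\mathbf E\,ISE^*=o(\|g\|_2^2)$.

The proof is in Appendix C.

### 3.5 Application to density estimation

Take $g=f$. We first ask how much is gained by learning the weights.

*Corollary 2:* For the equal-weight estimate $n^{-1}\sum_ik(\cdot-X_i)$, both parts of Theorem 2 hold with $e/2\approx1.359$ in place of $\kappa$.

*Proof:* By [11], the least mean ISE over $k$ is
$$\|f\|_2^2-\int\frac{n|\widehat f|^2}{1+(n-1)|\widehat f|^2}\,d\nu .$$
The integrand is at most $\min\{1,n|\widehat f|^2\}$. If $b<e/2$, apply (12) with $2/e<\rho<1/b$. If $b>e/2$, use the density of Appendix B, for which $|\widehat f|^2=(2/e)^de^{o(d)}$ outside a vanishing fraction of $\nu$. □

Learned weights therefore improve the best-case base only from $1.359$ to $1.329$.

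For nonnegative kernels and weights, as in [2], a weaker bound holds with explicit constants.

*Proposition 1:* If $k_1,\dots,k_m\ge0$, every expansion with nonnegative, possibly data-dependent weights has expected ISE at least $\big(1-nm(16/27)^{d/2}\big)\|f\|_2^2$.

*Proof:* Normalize $\|k_l\|_2=1$ and put $c_l(x)=\langle k_l(\cdot-x),f\rangle$. If $v$ has weights $a_{il}\ge0$, then $\|v\|_2^2\ge\sum a_{il}^2$. Hence $2\langle v,f\rangle-\|v\|_2^2\le\sum_{i,l}c_l(X_i)^2$. By Hölder's inequality and two applications of (3),
$$\mathbf Ec_l(X)^2\le\|c_l\|_4^2\le B_4^{d/2}\|\widehat k_l\widehat f\|_{4/3}^2\le B_4^{d/2}\|\widehat f\|_4^2\le B_4^d .\qquad\square$$

For example, take $n=1000$, $d=60$ and $m=50$, the sizes of the Splice data and the bandwidth grid in [1]. Whatever the density, the expected ISE exceeds 99% of that of the zero function.

## 4 Variations and Extensions

The $L_1$ error of a DOD estimate controls the excess classification risk, and is insensitive to regions of tiny probability. In this section $f$ is any density and $k$ is any real integrable kernel.

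Both results rest on an identity that removes the kernel. For finite signed measures $\mu$ and $\mu'$,
$$(\mu-\mu')*g=\mu'*(\mu*k-g)-\mu*(\mu'*k-g).$$
Writing $\|\mu\|$ for the total variation norm, we get
$$\|(\mu-\mu')*g\|_1\le\|\mu'\|\,\|\mu*k-g\|_1+\|\mu\|\,\|\mu'*k-g\|_1. \tag{13}$$
We apply this to measures carried by two independent samples. If the translates of $f$ by the sample points barely overlap, the left side is large, and the two estimates cannot both be accurate.

### 4.1 $L_1$ error with equal weights

*Theorem 4:* Let $1<b<\sqrt2$. For every density $f$ on $\mathbb R^d$ and every $k\in L_1$, the KDE $f_n=n^{-1}\sum_ik(\cdot-X_i)$ satisfies
$$\mathbf E\|f_n-f\|_1\ge\begin{cases}\tfrac12-Ce^{-cd},&n\le b^d,\\[2pt] \big(\tfrac14-Ce^{-cd}\big)\sqrt{b^d/n},&n>b^d.\end{cases}$$

The proof is in Appendix D.

### 4.2 $L_1$ error with arbitrary weights

With free weights, some condition on $f$ is needed. Suppose that $f$ mixes a standard Gaussian with a very narrow spike of mass $\delta$ at the origin. Once $n\gg1/\delta$, a single Gaussian kernel placed on a point of the spike has $L_1$ error about $2\delta$. It is enough to exclude spikes that the sample is likely to find.

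*Theorem 5:* Let $1<b<\sqrt2$. There are $C,c>0$ with the following property. Suppose that $n\le b^d$ and that, for some $t>0$ and $\delta\ge0$,
$$\mathbf P\{f(X)>t\}\le\delta/n,\qquad\mathbf P\{f(X)<te^{-cd}\}\le\delta .$$
Then for every target $g$ and every $k\in L_1$, with probability at least $1-\sqrt{2\delta}-Ce^{-cd}$,
$$\inf_{a\in\mathbb R^n}\Big\|\sum_ia_ik(\cdot-X_i)-g\Big\|_1\ge\|g\|_1-4\delta-Ce^{-cd}.$$

The proof is in Appendix E. The uniform distribution on any set of positive finite volume satisfies the hypothesis with $\delta=0$.

The theorem also covers every log-concave density, with a smaller base. For such densities and $0\le s\le2$, Bobkov and Madiman [22, Thm. 1.2] show that
$$\mathbf P\{|\log f(X)-\mathbf E\log f(X)|\ge sd\}\le3e^{-s^2d/16}.$$
Take $s=\min\{c/2,2\}$ and $\log t=\mathbf E\log f(X)+sd$. The hypothesis then holds with $\delta=3e^{-s^2d/32}$ whenever $n\le e^{s^2d/32}$.

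## 5 Conclusion

A kernel expansion centered at the data needs $\kappa^{d-o(d)}$ observations to estimate any density in ISE, and the same holds for any DOD of comparable norm. The base $\kappa$ is exact. Regularization, signed weights and the choice of kernel cannot lower it.

These bounds concern the estimated function, and do not bound the probability of error. Gaussian classes, for instance, can be classified nearly optimally from polynomially many observations. Below the threshold, any success of the regularized classifier of [1] must therefore be explained by something other than a small ISE.

The quantity $\kappa^d$ runs from about 100 to about 1000 as $d$ runs from 16 to 24, close to where the breakdown in [1] was observed. Since we have not tracked $C$ and $c$, this agreement is only suggestive. We do not know whether the base $\sqrt2$ in Section 4 is sharp.

## Appendix A: Proofs of Lemmas 1–3

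### A.1 Proof of Lemma 1

Let $\mathcal Q$ be the convex set of finite sums $Q=\sum_s|\widehat h_s|^2$, where the $h_s$ are real and $\sum_s\|h_s\|_f^2\le1$. Each $Q\in\mathcal Q$ is bounded by 1. Let
$$\mathcal X=\Big\{\chi\in L_\infty(\nu):0\le\chi\le1,\ \int\chi\,d\nu\ge\mathcal E(N)-3\delta\Big\}.$$

Fix $Q\in\mathcal Q$ and put $A=\{Q<1/(\delta^3N)\}$. Let $h=\sqrt{\delta N}\sum_s\zeta_sh_s$, with independent standard normal $\zeta_s$. By Markov's inequality, $\|h\|_f^2\le N$ with probability at least $1-\delta$. For $\omega\notin A$, the real or the imaginary part of $\widehat h(\omega)$ is a Gaussian of variance at least $1/(2\delta^2)$, so $\mathbf P\{|\widehat h(\omega)|<1\}\le2\delta$. Consequently
$$(1-\delta)\mathcal E(N)\le\mathbf E\,\nu(|\widehat h|<1)\le\nu(A)+2\delta .$$
Thus $\chi=\mathbf 1_A$ lies in $\mathcal X$ and satisfies $\int\chi Q\,d\nu\le1/(\delta^3N)$.

The set $\mathcal X$ is convex and weak-$*$ compact, and $\int\chi Q\,d\nu$ is bilinear and separately continuous. By the minimax theorem [23], a single $\chi\in\mathcal X$ satisfies the last inequality for all $Q\in\mathcal Q$. Put $\Omega=\{\chi\ge\delta,\ \widehat g\ne0\}$. Then $\nu(\Omega)\ge\mathcal E(N)-4\delta$. Separating real and imaginary parts gives, for every complex $h$,
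$$\int_\Omega|\widehat h|^2d\nu\le\lambda\|h\|_f^2 .$$
For $h=f\,\overline{\psi_u}$ this yields
$$\mathbf E|\psi_u(X)|^2=\|h\|_f^2=\int_\Omega u\widehat h\,d\nu\le\|h\|_f\Big(\lambda\int_\Omega|u|^2d\nu\Big)^{1/2}.$$
This is (6) for $\psi_u(X)$. The other cases follow by modulating and conjugating $u$. □

### A.2 Proof of Lemma 2

The function $\psi_u$ is the Fourier transform of $u\mathbf 1_\Omega|\widehat g|^2$, whose $L_1$ and $L_2$ norms are at most 1. By Cauchy–Schwarz and (3),
$$\mathbf E|\psi_u(X-x)|^{2q}\le\|\psi_u\|_{4q}^{2q}\le B_{4q}^{d/2}.$$
Let $T=\max_j\sum_{i\ne j}|\psi_u(X_i-X_j)|^2$. Conditioning on $X_j$ and applying (4) and (6),
$$\mathbf ET^q\le C_q\big[n(n\lambda)^q+n^2B_{4q}^{d/2}\big].$$
Both terms are exponentially small for a large enough $q=q(b,\epsilon)$. Hence $\mathbf ET\le Ce^{-cd}$.

We next use the standard decoupling by a random partition. For $I\subset\{1,\dots,n\}$, let $M_u^I$ keep only the entries with $i\in I$ and $j\notin I$. Then $M_u$ is four times the average of $M_u^I$ over all $I$, so
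$$\mathbf E\|M_u\|^2\le16\max_I\mathbf E\|M_u^I\|^2 .$$
Fix $I$ and condition on $(X_i)_{i\in I}$. The columns $y_j=(\psi_u(X_i-X_j))_{i\in I}$, $j\notin I$, are independent, and $\|M_u^I\|^2=\|\sum_jy_jy_j^*\|$.

For $a\in\mathbb C^I$, put $S(\omega)=\sum_{l\in I}a_le^{-2\pi i\omega\cdot X_l}$. Then $a^Ty_j=\psi_{uS}(-X_j)$. By (6), the conditional mean of $|a^Ty_j|^2$ is at most
$$\lambda\int_\Omega|S|^2d\nu\le\lambda(1+\|M_1\|)|a|^2,$$
where $M_1$ is the matrix for $u\equiv1$. Apply (5) conditionally, use $|y_j|^2\le T$, and take expectations. This gives
$$\mathbf E\|M_u\|^2\le32n\lambda\,(1+\mathbf E\|M_1\|)+Cd\,\mathbf ET .$$
For $u\equiv1$, the inequality $32n\lambda x\le x^2/2+512(n\lambda)^2$ now shows that $\mathbf E\|M_1\|^2\le Ce^{-cd}$. Substituting this bound proves the lemma for every $u$. □

### A.3 Proof of Lemma 3

Among the subspaces $H\subset\mathbb C^m$ with $\nu(\Omega\cap\{w\notin H\})\le\theta(m-\dim H)$, choose one of least dimension $\ell$. Put $\Omega_0=\Omega\cap\{w\in H\}$ and restrict $\nu$ to $\Omega_0$. If $\ell=0$ we are done. Otherwise, minimality gives $\nu(w\notin H')>\theta j$ for every subspace $H'\subset H$ of codimension $j\ge1$ in $H$.

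It follows that there is $\tau>0$ such that, for all these subspaces,
$$\nu\big(\operatorname{dist}(w,H')\ge\tau\big)\ge\theta j+\tau .$$
If not, counterexamples with $\tau\to0$ would have a convergent subsequence with fixed $j$. By Fatou's lemma, its limit would satisfy $\nu(w\notin H')\le\theta j$.

For a positive definite operator $P$ on $H$, define
$$\Phi(P)=\int\log(1+w^*Pw)\,d\nu-\theta\log\det P .$$
Let $t_1\ge\dots\ge t_\ell$ be the eigenvalues of $P$. If $H'$ is spanned by the last $\ell-j$ eigenvectors, then $w^*Pw\ge t_j\operatorname{dist}(w,H')^2$. Hence $\nu(w^*Pw\ge\tau^2t_j)\ge\theta j+\tau$, and
$$\int\log(1+w^*Pw)\,d\nu\ge\int_0^\infty\nu(w^*Pw\ge e^s)\,ds\ge\theta\sum_j\log_+(\tau^2t_j)+\tau\log_+(\tau^2t_1).$$
So $\Phi(P)$ is at least $\tau\log_+t_1+\theta\log_+(1/t_\ell)$ minus a constant independent of $P$. Therefore $\Phi$ attains its minimum. At the minimizer,
$$\int\frac{ww^*}{1+w^*Pw}\,d\nu=\theta P^{-1}.$$
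Take $z=P^{1/2}w$, written in an orthonormal basis of $H$. □

## Appendix B: Proof of Theorem 2(ii)

Let $\phi_s$ be the $N(0,sI)$ density and write $\xi=2\pi\omega$, so that $\widehat\phi_s=e^{-s|\xi|^2/2}$. Let
$$D_s=\{x:|x|^2\le s(\tfrac12+d^{-1/4})d\}.$$
Since $\phi_s^2$ is proportional to $\phi_{s/2}$, we have $\|\phi_s\mathbf 1_{D_s^c}\|_2=o(\|\phi_s\|_2)$. The mass $\tau=\int_{D_s}\phi_s$ does not depend on $s$. By Cramér's theorem for the chi-squared distribution, $\tau=(\sqrt e/2)^{d/2}e^{o(d)}$.

Put $\alpha=(3/4)^{d/4}/d$ and define the density
$$f=\tau^{-1}\big[(1-\alpha)\phi_1\mathbf 1_{D_1}+\alpha\,\phi_{3/4}\mathbf 1_{D_{3/4}}\big].$$
Since $\alpha\|\phi_{3/4}\|_2=\|\phi_1\|_2/d$, we have $\|\tau f-\phi_1\|_2=o(\|\phi_1\|_2)$.

Let $\nu_0$ be the probability measure with density proportional to $e^{-|\xi|^2}$. Under $\nu_0$, $|\xi|^2/d\to1/2$ in probability. The preceding estimate shows that $\nu/\|f\|_2^2$ is within $o(1)$ of $\nu_0$ in total variation, and that $\tau\widehat f/\widehat\phi_1\to1$ in $\nu_0$-probability. In particular $|\widehat f|^2=(2/e)^de^{o(d)}$ with probability tending to 1, as used in Corollary 2.

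Now let $h_0=\phi_{1/2}\mathbf 1_{D_{3/4}}$. Since $\phi_{1/2}^{4/3}$ is proportional to $\phi_{3/8}$, we have $\|h_0-\phi_{1/2}\|_{4/3}=o(\|\phi_{1/2}\|_{4/3})$. Gaussians are extremal in (3), so
$$\|\widehat h_0-\widehat\phi_{1/2}\|_4=o(\|\widehat\phi_{1/2}\|_4).$$
Because $\widehat\phi_{1/2}^{\,4}=e^{-|\xi|^2}$, this says that $\widehat h_0/\widehat\phi_{1/2}\to1$ in $L_4(\nu_0)$. Hence $|\widehat h_0|^2\ge e^{-d/4-o(d)}$ with $\nu_0$-probability tending to 1. Moreover,
$$\|h_0\|_f^2\le\frac\tau\alpha\int\frac{\phi_{1/2}^2}{\phi_{3/4}}=\frac\tau\alpha\Big(\frac98\Big)^{d/2}.$$
A multiple $h$ of $h_0$ therefore satisfies $\nu(|\widehat h|<1)=o(\|f\|_2^2)$ and
$$\|h\|_f^2\le\Big[e^{1/4}\cdot\frac{e^{1/4}}{\sqrt2}\cdot\Big(\frac43\Big)^{1/4}\Big(\frac98\Big)^{1/2}\Big]^de^{o(d)}=\kappa^de^{o(d)}.$$
Apply (9) with $be^{-\epsilon}>\kappa$. □

## Appendix C: Proof of Theorem 3

Relative ISE is invariant under affine changes of variables. We may thus assume that $f(x)=f_1(x_1)\phi_1(x')$ and $g(x)=g_1(x_1)\phi_1(x')$, where $x'\in\mathbb R^D$, $D=d-1$, and $f_1,g_1$ do not depend on $d$. Under $\nu/\|g\|_2^2$, the vector $\xi'=2\pi\omega'$ is $N(0,I/2)$ and independent of $\omega_1$.

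Put $s=2-\sqrt2$. Then
$$\frac1s-\frac1{2-s}=1,\qquad\kappa_G^2=\frac{e^s}{s(2-s)}=\frac{(2-s)e^s}{2s}.$$

For the upper bound, take $h=e^{(s/4+\epsilon)D}f_1(x_1)\phi_s(x')$. Since $\int\phi_s^2/\phi_1=(s(2-s))^{-D/2}$, we have $\|h\|_f^2=\kappa_G^De^{2\epsilon D}$. The function $\widehat f_1$ is analytic, hence nonzero almost everywhere. It follows that $|\widehat h|\ge1$ with probability tending to 1. Apply (9) with $\epsilon$ small.

For the lower bound, let $\|h\|_f^2\le N$ and fix $\omega_1$. Put $H(x')=\int h(x_1,x')e^{-2\pi i\omega_1x_1}dx_1$. By Cauchy–Schwarz, $\int|H|^2/\phi_1\le N$. Using
$$2|H(x)H(y)|\le|H(x)|^2\frac{\phi_s(y)}{\phi_s(x)}+|H(y)|^2\frac{\phi_s(x)}{\phi_s(y)},$$
we obtain
$$\begin{aligned}\int|\widehat H|^2e^{-(1-s)|\xi'|^2}d\omega'&=\iint H(x)\overline{H(y)}\,\phi_{2-2s}(x-y)\,dx\,dy\\&\le\int|H|^2\frac{\phi_{2-s}}{\phi_s}=\Big(\frac{s}{2\pi(2-s)}\Big)^{D/2}\int\frac{|H|^2}{\phi_1}.\end{aligned}$$
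The density of $\omega'$ is $(4\pi)^{D/2}e^{-|\xi'|^2}$. So the probability that both $|\widehat H|\ge1$ and $|\xi'|^2\ge(\frac12-\epsilon)D$ is at most $N\kappa_G^{-D}e^{s\epsilon D}$. The event $|\xi'|^2<(\frac12-\epsilon)D$ has exponentially small probability. Averaging over $\omega_1$,
$$\mathcal E(N)\ge\big(1-Ce^{-cd}-N\kappa_G^{-D}e^{s\epsilon D}\big)\|g\|_2^2 .$$
Apply (8) with $\epsilon$ small. □

## Appendix D: Proof of Theorem 4

For $r>1$, put $\bar r=2r/(r+1)$. The sharp Young inequality [15] states that, for $h_1,h_2\ge0$,
$$\int(h_1*h_2)^r\le K_r^d\Big(\int h_1^{\bar r}\int h_2^{\bar r}\Big)^{(r+1)/2},\qquad K_r=\frac{2r^{r/2}}{(r+1)^{(r+1)/2}}. \tag{14}$$
We have $K_r\to0$ as $r\to\infty$, and $K_r^{1/(r-1)}\to1/\sqrt2$ as $r\downarrow1$. We first derive a tail form of the entropy power inequality.

*Lemma 4:* Let $X,Z$ be independent with density $f$, and put $F=f*f$. If $N=b^d$ with $1<b<\sqrt2$, then
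$$\mathbf P\big\{\max(f(X),f(Z))<NF(X+Z)\big\}\le Ce^{-cd}.$$

*Proof:* Choose $r>1$ with $b^{r-1}K_r<1$. The probability equals $\int u$, where $u(y)$ is the integral of $f(x)f(y-x)$ over those $x$ for which both factors are less than $NF(y)$.

For $T\in2^{\mathbb Z}$, put $f_T=f\mathbf 1_{\{f\le NT\}}$. On $\{T/2<F\le T\}$ we have $u\le f_T*f_T$. For $\theta>0$, we also have $u\le\theta F+u^r(\theta F)^{1-r}$ wherever $0<F<\infty$. Hence (14) gives
$$\int u\le\theta+K_r^d\sum_T(\theta T/2)^{1-r}\Big(\int f_T^{\bar r}\Big)^{r+1}.$$
Write $\int f_T^{\bar r}=(NT)^{\bar r-1}s_T$, where
$$s_T=\mathbf E\Big[\Big(\frac{f(X)}{NT}\Big)^{\bar r-1}\mathbf 1_{\{f(X)\le NT\}}\Big].$$
Then $s_T\le1$, and summing a geometric series gives $\sum_Ts_T\le(1-2^{1-\bar r})^{-1}$. Since $(\bar r-1)(r+1)=r-1$, we conclude that
$$\int u\le\theta+C\theta^{1-r}(b^{r-1}K_r)^d .$$
Take $\theta=(b^{r-1}K_r)^{d/r}$. □

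Let $\mu_n,\mu_n'$ be the empirical measures of two independent samples, and put $R_n=\mathbf E\|(\mu_n-\mu_n')*f\|_1$. By (13), $\mathbf E\|f_n-f\|_1\ge R_n/2$.

Suppose $n\le b^d$. Choose $b<b_1<\sqrt2$, put $N=b_1^d$, and define
$$U=\bigcup_{j\le n}\{y:f(y-X_j)\ge NF(y)\}.$$
By independence, $\mathbf E\int_U\mu_n'*f=\mathbf E\int_UF\le n/N$. By Lemma 4 and the symmetry between $X$ and $Z$,
$$\mathbf E\int_U\mu_n*f\ge\mathbf P\{f(Z)\ge NF(X+Z)\}\ge\tfrac12-Ce^{-cd}.$$
The $L_1$ distance between two densities is at least twice the difference of their masses on $U$. Thus $R_n\ge1-Ce^{-cd}$, which proves the first case.

For $n>b^d$, put $n_0=\lfloor b^d\rfloor$ and $l=\lfloor n/n_0\rfloor\ge n/(2n_0)$. For fixed $y$, the variables $f(y-X_i)-f(y-X_i')$ are independent and symmetric. Form $l$ disjoint block sums $S_1,\dots,S_l$ of length $n_0$. By Jensen's inequality, dropping the remaining terms does not increase the mean absolute value of the sum. Khintchine's inequality with its sharp constant [24] gives
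$$\mathbf E\Big|\sum_jS_j\Big|\ge2^{-1/2}\,\mathbf E\Big(\sum_jS_j^2\Big)^{1/2}\ge\sqrt{l/2}\;\mathbf E|S_1| .$$
Integrating over $y$ yields $R_n\ge\frac12\sqrt{n_0/n}\,R_{n_0}$, which proves the second case. □

## Appendix E: Proof of Theorem 5

By dilation we may take $t=1$. Choose constants in the following order.

1. Fix $b<b_1<b_2<\sqrt2$ and $r>1$ with $b_2^{r-1}K_r<1$. Put $N=b_1^d$ and $\zeta=(b_2^{r-1}K_r)^d$.
2. Fix an integer $J$ such that $b^d\zeta^{J/2}$ is exponentially small.
3. Fix $q>1$ with $b(b/b_1)^q<1$ and $b^2K_q<1$.
4. Fix $c_0>0$ with $e^{c_0}\le b_2/b_1$ and $b^2K_qe^{c_0(q+1)/2}<1$. Put $\Lambda=e^{c_0d}$.

The constant $c$ of the theorem will be at most $c_0$. Let $A=\{1/\Lambda\le f\le1\}$ and $f_A=f\mathbf 1_A$. Then $A$ has volume at most $\Lambda$, and $\int f_A\ge1-2\delta$.

*Step 1: assigning regions to points.* Put $S_0=\{f\le1\}$. Given $S_l$, define $h_l=f\mathbf 1_{S_l}$ and
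$$U_l=\{h_l*\mathbf 1_A>1/N\},\qquad S_{l+1}=\Big\{x\in S_l:\int_{U_l}f_A(y-x)\,dy>\sqrt\zeta\Big\}.$$
Since $\mathbf 1_A\le\Lambda f_A$ and $h_l,f_A\le1$, inequality (14) gives
$$\int_{U_l}h_l*f_A\le(N\Lambda)^{r-1}\int(h_l*f_A)^r\le\zeta\int h_l .$$
By Markov's inequality, $\int h_{l+1}\le\sqrt\zeta\int h_l$. Hence $\mathbf P\{X\in S_J\}\le\zeta^{J/2}$.

For $x\in S_l\setminus S_{l+1}$ with $l<J$, put $G(x)=(x+A)\setminus U_l$. The translate $f(\cdot-x)$ then has mass at most $2\delta+\sqrt\zeta$ outside $G(x)$. For all other $x$, put $G(x)=\emptyset$. The definition of $U_l$ gives $\mathbf P\{y\in G(X)\}\le J/N$ for every $y$.

*Step 2: the regions barely overlap.* Draw $2n$ independent points $X_1,\dots,X_{2n}$ from $f$. For $i\ne j$, put $Z_{ij}=\int_{G(X_i)}f_A(y-X_j)\,dy$. By Step 1, $\mathbf E[Z_{ij}\mid X_j]\le J/N$. With $\check f_A(x)=f_A(-x)$, we also have
$$Z_{ij}\le\mathbf 1_{S_0}(X_i)\,(\mathbf 1_A*\check f_A)(X_j-X_i).$$
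Since $f\le1$ on $S_0$, (14) gives $\mathbf E[Z_{ij}^q\mid X_j]\le K_q^d\Lambda^{(q+1)/2}$. By (4),
$$\mathbf E\max_j\Big(\sum_{i\ne j}Z_{ij}\Big)^q\le C\big[n(n/N)^q+n^2K_q^d\Lambda^{(q+1)/2}\big]\le Ce^{-cd}.$$

The sets $D_j=G(X_j)\setminus\bigcup_{i\ne j}G(X_i)$ are disjoint. By a union bound and Markov's inequality, with probability at least $1-2\delta-Ce^{-cd}$, all $2n$ points lie in $S_0\setminus S_J$ and
$$\int_{D_j^c}f(y-X_j)\,dy\le\beta:=2\delta+Ce^{-cd}\quad\text{for every }j .$$
On this event, restricting $g(\cdot-X_j)$ to $D_j$ changes it by at most $\beta$ in $L_1$. Therefore, for all $a\in\mathbb R^{2n}$,
$$\Big\|\sum_ja_j\,g(\cdot-X_j)\Big\|_1\ge(\|g\|_1-2\beta)\sum_j|a_j|. \tag{15}$$

*Step 3: removing the kernel.* Call a sample of size $n$ *successful* if it carries a signed measure $\mu$ with $\|\mu*k-g\|_1<\|g\|_1-2\beta$. Such a measure is nonzero. Suppose that both halves of $X_1,\dots,X_{2n}$ are successful, with measures $\mu$ and $\mu'$. Then (13) gives
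$$\|(\mu-\mu')*g\|_1<(\|g\|_1-2\beta)(\|\mu\|+\|\mu'\|),$$
so (15) fails. The two halves are independent. Hence the square of the probability of success is at most $2\delta+Ce^{-cd}$, and the theorem follows. □
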